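\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage{cite}

\newcommand{\Simplex}{\Delta_{K-1}}
\newcommand{\SimplexDown}{\Delta_{K-1}^{\downarrow}}
\newcommand{\Stratum}{\Sigma^{\downarrow}_{\bm n}}
\newcommand{\Hp}[1]{H^{(#1)}}
\newcommand{\Ent}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Elementary Proof of the Conditions for Characterizing Finite Discrete Distributions with Generalized Shannon's Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
This article gives an elementary proof of a theorem of J.~Zhang: a distribution on $K$ letters is determined up to permutation by its Generalized Shannon's Entropy (GSE) at any $K-1$ distinct positive orders, $s-1$ orders are enough when the ordered multiplicities of its $s$ distinct values are known, and neither number can be lowered. The earlier proofs of sufficiency find the signs of the minors of a Jacobian and then apply global univalence theorems. The proof given here uses only one-variable calculus. Two distinct distributions give rise to a step function with at most $K-2$ sign changes, and Rolle's theorem shows that each order at which their entropies agree uses up one sign change. Repeated probabilities need no separate treatment, and the same argument applies when $K$ is only an upper bound on the support size.
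\end{abstract}

\begin{IEEEkeywords}
distribution characterization, escort distribution, rule of signs, Rolle's theorem, dispersive order.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{hannon's} entropy \cite{shannon} depends on the probabilities of a distribution and not on the labels that carry them. Raising the probabilities to a power $m>0$, renormalizing, and taking the entropy of the result gives a family of such quantities, called Generalized Shannon's Entropy (GSE) \cite{zzhang}. Zhang and Shi \cite{zhangshi} characterized discrete distributions, up to permutation, by GSE values at infinitely many orders. For an alphabet of size $K$, Zhang \cite{zhang-v1} found the exact number of orders required:

\begin{itemize}
\item[(i)] (\textbf{Sufficiency}) Any $K-1$ distinct positive orders identify the distribution up to permutation.
\item[(ii)] (\textbf{Necessity}) Fewer orders do not identify a distribution whose probabilities are all different.
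\item[(iii)] (\textbf{Binary Case}) Exactly one order is needed when $K=2$.
\item[(iv)] (\textbf{Multiplicity}) Exactly $s-1$ orders are needed when there are $s$ distinct probabilities whose multiplicities are known in order.
\end{itemize}

The difficulty lies in sufficiency, which asserts that a nonlinear map of several variables is globally injective. The argument of \cite{zhang-v1} goes through total positivity and P-matrices, and it treats one pattern of multiplicities at a time. The revised version \cite{zhang-rev} replaces it with a shorter argument that also compares different patterns, and this appears to be the simplest proof known so far. It has three stages. A Wronskian computation and the criterion for extended complete Tchebycheff systems \cite{karlinstudden} give the signs of the minors of the Jacobian in logarithmic gap coordinates. The Gale--Nikaid\^o theorem \cite{galenikaido} then gives injectivity for each pattern. Finally, different patterns are compared by perturbing the map, extending it to all of $\mathbb{R}^{K-1}$, and applying a theorem of Gowda and Sznajder on weakly univalent maps \cite{gowda}.

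The contribution of this article is a proof of sufficiency that needs none of these stages. Two distributions are held fixed, and the orders at which their entropies agree are counted directly with Rolle's theorem. No Jacobian, determinant, or univalence theorem enters, and a single count gives both (i) and the sufficiency in (iv). Necessity, in the stronger pointwise form of \cite{zhang-rev}, follows from another use of Rolle's theorem and the inverse function theorem.

The tools have classical sources. Bounding zeros by sign changes goes back to Descartes and Laguerre \cite{laguerre}, \cite[Part~V]{polyaszego}, and convolution with an exponential is a basic variation-diminishing operation \cite{karlin}. Comparing increasing functions $f$ and $g$ through the slope of $g^{-1}\circ f$ is the idea of the dispersive order \cite{shaked}, which is preserved under convolution with a log-concave density \cite{lewisthompson,lynch}. Lemma~\ref{lem:sign} below is an analogue of that fact for exponential kernels which keeps track of sign changes. Lemma~\ref{lem:limit} ties this comparison to GSE.

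Section~\ref{sec:prelim} fixes notation and records the form of Rolle's theorem to be used. Section~\ref{sec:main} states Theorem~\ref{thm:main} and proves its four parts in turn, with the main argument in Section~\ref{subsec:i}. Section~\ref{sec:conclusion} closes with a summary and a question.

\section{Preliminaries, Notation, and Background}
\label{sec:prelim}

Let $\Simplex=\{p\in(0,1)^K:\sum_i p_i=1\}$ and $\SimplexDown=\{p\in\Simplex:p_1\ge\cdots\ge p_K\}$. Ties are allowed, so every $p\in\Simplex$ has exactly one rearrangement in $\SimplexDown$. Write $x_+=\max(x,0)$. At a corner of a piecewise $C^1$ function, a prime denotes the right derivative.

\begin{definition}[Generalized Shannon's Entropy \cite{zzhang}]
For $m>0$, put $S_p(m)=\sum_i p_i^m$. The GSE of $p$ of order $m$ is
\[
\Hp{m}(p)=-\sum_{i=1}^K\frac{p_i^m}{S_p(m)}\ln\frac{p_i^m}{S_p(m)}.
\]
\end{definition}

For a positive differentiable function $L$, set
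\[
\Ent[L](m):=\ln L(m)-m\,\frac{L'(m)}{L(m)}.
\]
Then $\Hp{m}(p)=\Ent[S_p](m)$. The operation $\Ent$ turns products into sums and sends every exponential $m\mapsto c^m$ to zero.

\begin{definition}[Multiplicity]
For positive integers $\bm n=(n_1,\ldots,n_s)$ with sum $K$, the stratum $\Stratum$ consists of those $p\in\SimplexDown$ that have $s$ distinct values $a_1>\cdots>a_s$, with $a_i$ occurring $n_i$ times. For such $p$, put
\[
B(p):=\{n_1,\ n_1+n_2,\ \ldots,\ n_1+\cdots+n_s\}\subseteq\{1,\ldots,K\}.
\]
\end{definition}

\begin{definition}[Alternation number]
A function $h:(0,\infty)\to\mathbb{R}$ \emph{alternates} at $u_1<\cdots<u_n$ if the values $h(u_1),\ldots,h(u_n)$ are nonzero and consecutive ones have opposite signs. Let $\nu(h)$ be the supremum of the possible $n$, with $\nu(h)=0$ for $h\equiv0$. Thus a function $h\not\equiv0$ has $\nu(h)-1$ sign changes.
\end{definition}

\begin{lemma}[Rolle]\label{lem:rolle}
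Let $W\not\equiv0$ be continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$ apart from finitely many corners, with $W(0)=0$. Then $\nu(W)\le\nu(W')$. If moreover $W(u)\to0$ as $u\to\infty$, then $\nu(W)+1\le\nu(W')$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rolle}]
Let $W$ alternate at $u_1<\cdots<u_n$, where $n\ge1$, and put $u_0=0$. The increment $W(u_i)-W(u_{i-1})$ has the sign of $W(u_i)$. By the mean value theorem, applied between corners, $W'$ takes this sign somewhere in $(u_{i-1},u_i)$. If $W$ tends to zero, then $W'$ also takes the sign of $-W(u_n)$ somewhere in $(u_n,\infty)$.
\end{proof}

\section{Main Results}
\label{sec:main}

\begin{theorem}[Finite-order GSE Characterization; Zhang \cite{zhang-v1,zhang-rev}]\label{thm:main}
Let $K\ge2$, let $M=\{m_1<\cdots<m_r\}\subset(0,\infty)$, and put $T_M(p)=(\Hp{m_1}(p),\ldots,\Hp{m_r}(p))$.
\begin{itemize}
\item[(i)] (Sufficient Condition) If $r\ge K-1$, then $T_M(p)$ determines $p\in\Simplex$ up to permutation.
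\item[(ii)] (Necessary Condition) If $K\ge3$, $r\le K-2$, and $p\in\SimplexDown$ has distinct entries, then the level set of $T_M$ through $p$ is, near $p$, a smooth manifold of dimension $K-1-r\ge1$. In particular, $T_M(p)$ does not determine $p$ up to permutation.
\item[(iii)] ($K=2$) Any one order determines a binary distribution up to permutation, and one order is needed even among non-uniform distributions.
\item[(iv)] (Multiplicity Known) Fix $\bm n=(n_1,\ldots,n_s)$. If $r\ge s-1$, then $T_M$ is injective on $\Stratum$. If $r\le s-2$, then it is not, and near each $p\in\Stratum$ the level set through $p$ in $\Stratum$ is a smooth manifold of dimension $s-1-r$.
\end{itemize}
\end{theorem}

This is Theorem III.1 of \cite{zhang-v1}, together with the description of level sets added in \cite{zhang-rev}. As in both versions, part (iv) concerns a fixed stratum. Knowing only $s$ is not enough \cite[Remark~4.2]{zhang-rev}.

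\subsection{Proof of Theorem \ref{thm:main}(i): Sufficiency of $K-1$ orders}
\label{subsec:i}

Fix $p\ne q$ in $\SimplexDown$ with $T_M(p)=T_M(q)$. The aim is to bound $r$. List every order twice,
\[
(\lambda_1,\ldots,\lambda_{2r}):=(m_1,m_1,m_2,m_2,\ldots,m_r,m_r),
\]
and for $u\ge0$ define
\begin{equation}\label{eq:f}
f_0(u):=\sum_{i}\Big(u-\ln\frac{p_1}{p_i}\Big)_+,\qquad
f_j(u):=\int_0^u e^{\lambda_j(u-v)}f_{j-1}(v)\,dv\quad(1\le j\le2r).
\end{equation}
Define $g_0,\ldots,g_{2r}$ from $q$ in the same way. For $j\ge1$ and $u>0$,
\begin{equation}\label{eq:ode}
f_j'=\lambda_jf_j+f_{j-1}>0,\qquad g_j'=\lambda_jg_j+g_{j-1}>0.
\end{equation}
Every $f_j$ and $g_j$ is a continuous increasing bijection of $[0,\infty)$, so one may set
\[
\tau_j:=g_j^{-1}\circ f_j,\qquad \delta_j:=1-\tau_j'\qquad(0\le j\le 2r).
\]
Each $\tau_j$ is again such a bijection. It is piecewise linear for $j=0$ and $C^1$ on $(0,\infty)$ for $j\ge1$.

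The proof follows $\nu(\delta_j)$ as $j$ increases. Step (1) bounds its initial value. Steps (2) and (3) show, through Lemma~\ref{lem:rolle}, that it never increases and that it drops at every even $j$.

\subsubsection{Step (1): The initial count}

\begin{lemma}\label{lem:start}
$1\le\nu(\delta_0)\le|B(p)\cup B(q)|-1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:start}]
The slope $f_0'(u)=\#\{i:p_i/p_1\ge e^{-u}\}$ determines the ratios $p_i/p_1$, and hence $p$. Therefore $f_0\ne g_0$, so $\tau_0$ is not the identity and $\delta_0\not\equiv0$.

By the chain rule, $\delta_0=1-k/\ell$, where $k:=f_0'$ and $\ell:=g_0'\circ\tau_0$ are nondecreasing and take values in $B(p)$ and $B(q)$, respectively. Suppose that $\delta_0$ has opposite signs at $u<v$, say $\ell(u)<k(u)$ and $k(v)<\ell(v)$. Then
\[
\min\{k(u),\ell(u)\}=\ell(u)<k(u)\le k(v)=\min\{k(v),\ell(v)\},
\]
and the other case is symmetric. So along any points at which $\delta_0$ alternates, $\min\{k,\ell\}$ takes strictly increasing values in $B(p)\cup B(q)$. None of them is the largest element of that set, since $k\ne\ell$ at these points.
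\end{proof}

\subsubsection{Step (2): Passing from $\delta_{j-1}$ to $\delta_j$}
~\\
For $1\le j\le2r$, define
\[
W_j(u):=e^{-\lambda_ju}\big[f_j(u)-g_j(\tau_{j-1}(u))\big],\qquad\text{so that } W_j(0)=0.
\]

\begin{lemma}\label{lem:sign}
On $(0,\infty)$, $\ \sgn W_j'=\sgn\delta_{j-1}$ and $\ \sgn W_j=\sgn\delta_j$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
By \eqref{eq:ode} and $f_{j-1}=g_{j-1}(\tau_{j-1})$,
\[
e^{\lambda_ju}W_j'
=f_{j-1}+\lambda_jg_j(\tau_{j-1})-g_j'(\tau_{j-1})\,\tau_{j-1}'
=g_j'(\tau_{j-1})\,\delta_{j-1}.
\]
Since $g_j'>0$, this proves the first claim. Next, $f_j=g_j(\tau_j)$ and \eqref{eq:ode} give
\[
e^{\lambda_ju}W_j=g_j(\tau_j)-g_j(\tau_{j-1}),\qquad
g_j'(\tau_j)\,\delta_j=g_j'(\tau_j)-f_j'=g_{j-1}(\tau_j)-g_{j-1}(\tau_{j-1}).
\]
As $g_j$ and $g_{j-1}$ are strictly increasing, both $W_j$ and $\delta_j$ have the sign of $\tau_j-\tau_{j-1}$.
\end{proof}

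\subsubsection{Step (3): Equal entropies give a zero at infinity}

\begin{lemma}\label{lem:limit}
If $j$ is even, then $W_j(u)\to0$ as $u\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Write $j=2b$ and $m=m_b$, and put $m_0=0$. The Laplace transform of $f_0$ at $t>0$ is $S_p(t)p_1^{-t}/t^2$, and convolution with $e^{\lambda u}$ divides a transform by $t-\lambda$ for $t>\lambda$. Hence
\[
L_p(t):=\int_0^\infty e^{-tv}f_{j-2}(v)\,dv
=S_p(t)\,p_1^{-t}\prod_{i=0}^{b-1}(t-m_i)^{-2}\qquad(t>m_{b-1}).
\]
The transform $L_q$ of $g_{j-2}$ has the same form, with the same product. Since $m>m_{b-1}$,
\begin{equation}\label{eq:equal}
\Ent[L_q](m)-\Ent[L_p](m)=\Hp{m}(q)-\Hp{m}(p)=0.
\end{equation}

Let $I(u)=\int_0^ue^{-mv}f_{j-2}(v)\,dv$ and $J(u)=\int_0^uv\,e^{-mv}f_{j-2}(v)\,dv$. As $u\to\infty$, these tend to $L_p(m)>0$ and $-L_p'(m)$, respectively. Because $\lambda_{j-1}=\lambda_j=m$, definition \eqref{eq:f} gives $f_{j-1}=e^{mu}I$ and $f_j=e^{mu}(uI-J)$. Therefore
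\[
E_p(u):=\ln f_{j-1}(u)-m\,\frac{f_j(u)}{f_{j-1}(u)}
=\ln I(u)+m\,\frac{J(u)}{I(u)}\ \longrightarrow\ \Ent[L_p](m).
\]
Likewise, $E_q:=\ln g_{j-1}-mg_j/g_{j-1}$ tends to $\Ent[L_q](m)$. Finally, $g_{j-1}(\tau_{j-1}(u))=f_{j-1}(u)=e^{mu}I(u)$, so the logarithms cancel in the difference
\[
E_q(\tau_{j-1}(u))-E_p(u)=\frac{m\,W_j(u)}{I(u)}.
\]
The left side tends to zero by \eqref{eq:equal}, and $I$ is bounded. Thus $W_j(u)\to0$.
\end{proof}

The three steps combine as follows.

\begin{proposition}\label{prop:count}
If $p\ne q$ in $\SimplexDown$ and $T_M(p)=T_M(q)$, then $r\le|B(p)\cup B(q)|-2$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:count}]
By Lemma~\ref{lem:sign}, $\delta_{j-1}\not\equiv0$ implies $W_j\not\equiv0$, which implies $\delta_j\not\equiv0$. Since $\delta_0\not\equiv0$, none of these functions vanishes identically. Lemmas~\ref{lem:rolle} and~\ref{lem:sign} now give
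\[
\nu(\delta_j)=\nu(W_j)\le\nu(W_j')=\nu(\delta_{j-1}),
\]
with a drop of at least one for each of the $r$ even values of $j$, by Lemma~\ref{lem:limit}. Together with Lemma~\ref{lem:start}, this yields
\[
1\le\nu(\delta_{2r})\le\nu(\delta_0)-r\le|B(p)\cup B(q)|-1-r.\qedhere
\]
\end{proof}

Since $B(p)\cup B(q)\subseteq\{1,\ldots,K\}$, two distinct points of $\SimplexDown$ have equal GSE at no more than $K-2$ orders. This proves Theorem~\ref{thm:main}(i).

\begin{remark}[Unknown support size]\label{rem:support}
No step above requires the sorted positive probability vectors $p$ and $q$ to have the same length. Hence any $K-1$ distinct positive orders determine the nonzero probabilities, and with them the support size, among all distributions supported on \emph{at most} $K$ letters.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(ii): Necessity of $K-1$ orders}
\label{subsec:ii}

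The derivative formula in Proposition~\ref{prop:local} is that of \cite[Section~3.1]{zhang-rev}, in other coordinates. The Wronskian computation made there is replaced by the next lemma, which rests on the identity behind the l'Hospital-type rules for monotonicity and oscillation \cite{pinelis}.

\begin{lemma}\label{lem:ratio}
Let $x_1>\cdots>x_s$, let $c_1,\ldots,c_s>0$, and let the real numbers $d_1,\ldots,d_s$ be not all equal. Put $A(m)=\sum_ic_id_ie^{mx_i}$, $S(m)=\sum_ic_ie^{mx_i}$, and $R=A/S$. Then $R'$ has at most $s-2$ real zeros.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
Shifting all $x_i$, or all $d_i$, by a constant leaves $R'$ unchanged, so assume $x_s=d_s=0$. Then $S'>0$. If $d_1=\cdots=d_{s-1}$, as is the case for $s=2$, then $R=d_1(1-c_s/S)$ with $d_1\ne0$, and $R'$ has no zero. Otherwise $R_1:=A'/S'$ is a ratio of the same kind with $s-1$ terms and weights $c_ix_i$, and
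\[
\big(S^2R'/S'\big)'=(SR_1-A)'=SR_1'.
\]
By Rolle's theorem, $R'$ has at most one more zero than $R_1'$. Induction on $s$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:local}
If $r\le s-2$ and $p\in\Stratum$, then $\{q\in\Stratum:T_M(q)=T_M(p)\}$ is, near $p$, a smooth manifold of dimension $s-1-r$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:local}]
The numbers $x_i=\ln(a_i/a_s)$, with $x_s=0$, identify $\Stratum$ smoothly with the open set $\{x_1>\cdots>x_{s-1}>0\}$ in $\mathbb{R}^{s-1}$. In the notation of Lemma~\ref{lem:ratio} with $c_i=n_i$,
\[
\Hp{m}=\Ent[S](m)=\ln S-m\,\partial_m\ln S.
\]
Take a direction $(d_1,\ldots,d_{s-1})\ne0$ and put $d_s=0$. The derivative of $\ln S$ in this direction is $mR$, so that of $\Hp{m}$ is $mR-m(mR)'=-m^2R'(m)$. By Lemma~\ref{lem:ratio}, it vanishes for at most $s-2$ positive orders.

Enlarge $M$ to a set $M'$ of $s-1$ positive orders. The differential of $T_{M'}$ at $p$ then has trivial kernel. By the inverse function theorem, the $s-1$ entries of $T_{M'}$ are smooth coordinates on $\Stratum$ near $p$, and the set in question is obtained by fixing $r$ of them.
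\end{proof}

Theorem~\ref{thm:main}(ii) is the case $\bm n=(1,\ldots,1)$, since distinct points of $\SimplexDown$ are not permutations of each other.

\subsection{Proof of Theorem \ref{thm:main}(iii): Binary distributions}

Sufficiency is part (i) with $K=2$. If $r=0$, then $T_M$ is constant and does not separate $(2/3,1/3)$ from $(3/4,1/4)$. \qed

\subsection{Proof of Theorem \ref{thm:main}(iv): Known multiplicities}

\subsubsection{Necessity}
This is Proposition~\ref{prop:local}.

\subsubsection{Sufficiency}
If $p\ne q$ both lie in $\Stratum$, then $B(p)=B(q)$ has $s$ elements. By Proposition~\ref{prop:count}, the equality $T_M(p)=T_M(q)$ forces $r\le s-2$. \qed

\section{Conclusion}
\label{sec:conclusion}

The characterization of finite distributions by GSE has been reduced to a rule of signs: the entropies of two distinct sorted distributions agree at no more orders than the step function $\delta_0$ has sign changes. This one bound covers distinct probabilities, ties, known multiplicities, and alphabets of different sizes.

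The argument is qualitative. For use in testing and estimation, a natural next question is whether the functions $W_j$ also yield an explicit bound on the distance between $p$ and $q$ in terms of $T_M(p)-T_M(q)$.

\end{document}
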